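# Lexicographically-ordered matrices: extended formulations nearly quadratic in the number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the $m\times n$ matrices with entries in $\{0,\dots,u\}$ whose rows increase lexicographically, either strictly or weakly. We give extended formulations of size $\mathcal O(m^2n\log m)$ for $u\ge 2m-1$ and of size $\mathcal O(m^2n\log m\log(u+1))$ for $1\le u<2m-1$. Previous bounds were at least cubic in $m$; for the full orbitope, the size drops from $\mathcal O(m^3n)$ to $\mathcal O(m^2n\log m)$. The formulations rest on a linear system, of optimal size $\Theta(N^2\log N)$, that certifies entrywise lower bounds on the min-plus product of two $N\times N$ Monge matrices.

## 1 Introduction

Many integer programs contain $m$ decision vectors $x_1,\dots,x_m\in\mathbb Z^n_+$ that play interchangeable roles, such as the schedules of identical machines. Sorting these vectors lexicographically removes the symmetry, and sorting them strictly also prevents any two from coinciding. We arrange them as the rows of a matrix $x=[x_i^t]$, where $t$ is the column index. For an integer $u\ge1$, let $L^u_{m,n}$ (resp. $\bar L^u_{m,n}$) consist of the $m\times n$ matrices over $\{0,\dots,u\}$ whose rows are strictly (resp. weakly) increasing in the lexicographic order.

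For $u=1$, the convex hull of $\bar L^1_{m,n}$ is, up to transposition and reversal of the order, the full orbitope of Kaibel and Pfetsch [5]. Its packing and partitioning variants have extended formulations of size $\mathcal O(mn)$ [3]. For the full orbitope itself, Kaibel and Loos [4] and Loos [8] obtain size $\mathcal O(m^3n)$.

For general $u$, Angulo [2] describes $\operatorname{conv}(L^u_{m,n})$ with $\mathcal O(m^3n)$ variables and constraints if $u\ge m-1$, and with $\mathcal O(um^3n)$ if $1<u<m-1$. We are not aware of better general bounds in any of these cases.

Here we lower the exponent of $m$ from 3 to 2, up to logarithmic factors, for every $u$ and for both orders. We also replace the factor $u$ by $\log(u+1)$. Throughout, $m\ge2$, and $L$ stands for either $L^u_{m,n}$ or $\bar L^u_{m,n}$ and is assumed nonempty. Theorems 7 and 12 give explicit extended formulations for $\operatorname{conv}(L)$ of the following sizes. Our bounds count variables, constraints and nonzero coefficients.

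| Range of $u$ | Previous size | New size |
|---|---|---|
| $u=1$ | $\mathcal O(m^3n)$ [4, 8] | $\mathcal O(m^2n\log m)$ |
| $1<u<m-1$ | $\mathcal O(um^3n)$ [2, Theorem 7] | $\mathcal O(m^2n\log m\log u)$ |
| $m-1\le u<2m-1$ | $\mathcal O(m^3n)$ [2, Theorem 4] | $\mathcal O(m^2n\log^2 m)$ |
| $u\ge 2m-1$ | $\mathcal O(m^3n)$ [2, Theorem 4] | $\mathcal O(m^2n\log m)$ |

**Remark 1.** *The gain is asymptotic, and we have not tried to make the constants small. Our lower bound (Proposition 6) concerns the system for a single min-plus product. We do not prove a matching lower bound for $\operatorname{conv}(L)$.*

As in [2, 8], we start from a dynamic program over blocks of consecutive rows, and as in [2, 9], we pass to a formulation by linear programming duality. The factor $m^3$ in earlier work comes from using one variable for each block and each position at which it can be cut. We show that the value functions can be completed to Monge matrices. For algorithms, this property is known to save a factor of $m$ [1, 6, 14]. However, those algorithms decide which cuts to inspect after seeing the objective, whereas a formulation has to be fixed in advance.

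Our main technical result, Theorem 4, obtains nearly the same saving with a fixed linear system. Its proof has two parts. The first is a three-index counterpart of the decomposition of nonnegative Monge matrices by Rudolf and Woeginger [10]. The second lets distant regions of the index set share their variables, and then corrects the error that this causes. This general idea was used by Shitov [11] and by Kwan, Sauermann and Zhao [7] for polytopes of fixed dimension. We apply it periodically along a diagonal, at all dyadic scales.

## 2 Properties of Monge matrices

In this section and the next, the rows and columns of all matrices are indexed by $\{0,\dots,N-1\}$, with $N\ge2$. We write $[\,\cdot\,]$ for the $0/1$ value of a statement.

A real matrix $G$ is *Monge* if
$$G(a,l)+G(a',l')\le G(a,l')+G(a',l)\qquad\text{whenever } a\le a',\ l\le l'.$$
This property is preserved by transposition, by adding a function of one index, and by passing to $G^\flat(a,l):=-G(a,N-1-l)$. The *min-plus product* of $G$ and $H$ is
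$$(G\otimes H)(a,b):=\min_l\{G(a,l)+H(l,b)\},$$
and $G^{\otimes k}$ denotes the product of $k$ copies of $G$. The following fact is standard; see for instance [12].

**Lemma 2.** *If $G$ and $H$ are Monge, then so is $P:=G\otimes H$.*

*Proof.* Let $a\le a'$ and $b\le b'$, and let $l$ and $l'$ attain $P(a,b')$ and $P(a',b)$, respectively. If $l\le l'$, bound $P(a,b)$ using $l$ and $P(a',b')$ using $l'$, and apply the Monge inequality to $H$. If $l>l'$, bound $P(a,b)$ using $l'$ and $P(a',b')$ using $l$, and apply it to $G$. In both cases $P(a,b)+P(a',b')\le P(a,b')+P(a',b)$. $\square$

Let $\Omega:=\{0,\dots,N-1\}^3$. The *slack* of a triple of matrices $(G,H,F)$ is the function $s$ on $\Omega$ given by
$$s(a,N-1-l,b):=G(a,l)+H(l,b)-F(a,b).$$
Note that the middle index is reversed. We have $F\le G\otimes H$ if and only if $s\ge0$.

For $q\in\mathbb Z^3$, let $S_q(p):=1$ if $p_i<q_i$ for all $i$ or $p_i\ge q_i$ for all $i$, and let $S_q(p):=0$ otherwise. For $q=(\alpha,N-\lambda,\beta)$, this reads
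$$S_q(a,N-1-l,b)=[a<\alpha][l\ge\lambda][b<\beta]+[a\ge\alpha][l<\lambda][b\ge\beta].\tag{1}$$

**Example 1.** *For $\alpha,\lambda,\beta\in\{0,\dots,N\}$, the matrices*
$$G(a,l)=[a<\alpha][l\ge\lambda],\qquad H(l,b)=[l<\lambda][b\ge\beta],\qquad F(a,b)=[a<\alpha][b\ge\beta]$$
*are Monge, and their slack is the function (1).*

Apart from functions of two coordinates, these examples generate all nonnegative slacks with Monge factors.

**Proposition 3.** *Let $G$ and $H$ be Monge and let $F\le G\otimes H$. Then the slack of $(G,H,F)$ is a nonnegative linear combination of functions $S_q$ with $q\in\{0,\dots,N\}^3$ and of nonnegative functions of two coordinates.*

*Proof.* Let $P:=G\otimes H$ and $H'(l,b):=\max_a\{P(a,b)-G(a,l)\}$. By Lemma 2, both $P$ and $H'=(G^\top\otimes P^\flat)^\flat$ are Monge. The differences $P-F$ and $H-H'$ are nonnegative functions of two coordinates, so it suffices to decompose
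$$\sigma(a,l,b):=G(a,l)+H'(l,b)-P(a,b).$$
By the definition of $H'$, we have $\sigma\ge0$, and for each $(l,b)$ there is an $a$ with $\sigma(a,l,b)=0$. Since $H'\le H$, for each $(a,b)$ there is also an $l$ with $\sigma(a,l,b)=0$.

We claim that
$$\sigma(a,l_2,b)\le\max\{\sigma(a,l_1,b),\sigma(a,l_3,b)\}\qquad\text{for } l_1<l_2<l_3.$$
Suppose not, and choose $a^*$ with $\sigma(a^*,l_2,b)=0$. The matrix $\sigma(\cdot,\cdot,b)$ is Monge. Hence, if $a^*\ge a$, then $\sigma(a^*,l_3,b)\le\sigma(a,l_3,b)-\sigma(a,l_2,b)<0$. If $a^*<a$, then $\sigma(a^*,l_1,b)\le\sigma(a,l_1,b)-\sigma(a,l_2,b)<0$. Both contradict $\sigma\ge0$.

It follows that $\sigma(a,\cdot,b)$ is nonincreasing up to one of its zeros and nondecreasing from there on. For $1\le\lambda\le N-1$, put $\Delta_\lambda(a,b):=\sigma(a,\lambda,b)-\sigma(a,\lambda-1,b)$. Telescoping from that zero gives
$$\sigma(a,l,b)=\sum_{\lambda=1}^{N-1}\Big([l\ge\lambda]\max\{\Delta_\lambda(a,b),0\}+[l<\lambda]\max\{-\Delta_\lambda(a,b),0\}\Big).\tag{2}$$

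Fix $\lambda$. We have $\Delta_\lambda(a,b)=\varphi(a)+\psi(b)$, where
$$\varphi(a):=G(a,\lambda)-G(a,\lambda-1),\qquad \psi(b):=H'(\lambda,b)-H'(\lambda-1,b).$$
Both functions are nonincreasing, because $G$ and $H'$ are Monge. For $\theta\in\mathbb R$, let $\alpha(\theta):=|\{a:\varphi(a)>\theta\}|$ and $\beta(\theta):=|\{b:\psi(b)>-\theta\}|$. Then

- $a<\alpha(\theta)$ and $b<\beta(\theta)$ hold exactly when $-\psi(b)<\theta<\varphi(a)$;
- $a\ge\alpha(\theta)$ and $b\ge\beta(\theta)$ hold exactly when $\varphi(a)\le\theta\le-\psi(b)$.

These sets of values of $\theta$ have lengths $\max\{\Delta_\lambda(a,b),0\}$ and $\max\{-\Delta_\lambda(a,b),0\}$, respectively. Take $T$ larger than all values of $|\varphi|$ and $|\psi|$. By (1), the term of (2) with index $\lambda$ equals
$$\int_{-T}^{T}S_{(\alpha(\theta),\,N-\lambda,\,\beta(\theta))}(a,N-1-l,b)\,d\theta .$$
Since $\alpha(\theta)$ and $\beta(\theta)$ are piecewise constant, this is a finite nonnegative combination of functions $S_q$. $\square$

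## 3 A linear system for min-plus products

We now replace the $N^3$ inequalities $s\ge0$ by a smaller system. We may assume that $N=2^K$. Otherwise, we repeat the last row and column of each matrix until its order is a power of 2. This affects neither the Monge property nor the relation $F\le G\otimes H$.

Let $\mathbf 1:=(1,1,1)$, and for $p\in\mathbb Z^3$ let $z_k(p):=\lfloor p/2^k\rfloor$, taken componentwise. For $0\le k\le K$, a *$k$-cube* is the set of all points of $\Omega$ with a given value of $z_k$, which we call its *position*. A function is *pairwise* on a cube if it is a sum of functions of two coordinates there.

A *$k$-pattern* assigns three $2^k\times2^k$ tables $T_1,T_2,T_3$ to each $k$-cube. Cubes whose positions differ by a multiple of $8\cdot\mathbf 1$ share the same tables. The pattern represents the function
$$p\mapsto T_1(r_2,r_3)+T_2(r_1,r_3)+T_3(r_1,r_2),\qquad r:=p-2^kz_k(p),$$
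where the tables are those of the cube containing $p$. We use the same symbol for a pattern and for its function. A pattern is *nonnegative* if all its table entries are.

Thus, a function on $\Omega$ is represented by a $k$-pattern exactly when it is pairwise on every $k$-cube and invariant under translation by $2^{k+3}\mathbf 1$. The pattern can be taken nonnegative if, in addition, the function is a sum of nonnegative functions of two coordinates on each $k$-cube.

The system $\Sigma(G,H,F)$ has as auxiliary variables the entries of two $k$-patterns $f_k$ and $g_k$ for each $0\le k\le K$. Writing $f_{K+1}$ for the slack $s$ of $(G,H,F)$, its constraints are as follows.

- Sign constraints:
$$f_0,\ g_0,\ g_1,\dots,g_K\ \text{ are nonnegative patterns.}\tag{3}$$
- For $0\le k\le K$ and every $p\in\Omega$ that has $\min_i z_k(p)_i<16$ and some coordinate divisible by $2^k$:
$$f_{k+1}(p)=f_k(p)+g_k(p).\tag{4}$$

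**Theorem 4.** *The system $\Sigma(G,H,F)$ is linear and homogeneous in the entries of $G,H,F$ and the auxiliary variables. It has $\mathcal O(N^2\log N)$ variables, constraints and nonzero coefficients. Moreover:*

*(i) if it has a solution, then $F\le G\otimes H$;*

*(ii) if $G$ and $H$ are Monge and $F\le G\otimes H$, then it has a solution.*

The main step is to write each $S_q$ in terms of patterns.

**Proposition 5.** *For each $q\in\{0,\dots,N\}^3$ there are functions $R_0,\dots,R_K$ on $\Omega$ such that $R_K=S_q$ and each $R_k$ is represented by a $k$-pattern. Moreover, $R_0$ is represented by a nonnegative $0$-pattern, and $R_{k+1}-R_k$ by a nonnegative $k$-pattern for $0\le k<K$.*

*Proof.* For $d\in\mathbb Z^3$, let $\operatorname{sp}(d):=\max_id_i-\min_id_i$ and $I(d):=[\min_id_i<0\le\max_id_i]$, so that $S_q(p)=1-I(p-q)$. A nonconstant cyclic sequence of three signs changes exactly once from negative to nonnegative. Therefore
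$$I(d)=[d_1<0\le d_2]+[d_2<0\le d_3]+[d_3<0\le d_1].\tag{5}$$
Define
$$\nu_k(p):=\big[\operatorname{sp}(z_k(p)-z_k(q))\le1\big],\qquad I_k(p):=\sum_{j\in\mathbb Z}I(p-q+j2^{k+2}\mathbf 1),\qquad R_k:=\nu_k\,(1-I_k).$$
Only finitely many terms of $I_k$ are nonzero on $\Omega$. The function $\nu_k$ is constant on $k$-cubes, $I_k$ is pairwise by (5), and both are invariant under translation by $2^{k+2}\mathbf 1$. Hence $R_k$ is represented by a $k$-pattern. We need two further facts.

(a) *We have $\nu_k\le\nu_{k+1}$.* Let $\delta:=z_k(p)-z_k(q)$ and $\delta':=z_{k+1}(p)-z_{k+1}(q)$. Since $|\delta'_i-\delta_i/2|\le1/2$, the inequality $\operatorname{sp}(\delta)\le1$ implies $\operatorname{sp}(\delta')\le3/2$. As $\operatorname{sp}(\delta')$ is an integer, it is at most 1.

(b) *If $\nu_k=1$ on a $k$-cube $Q$, then there is $j\in\mathbb Z$ such that $R_k=S_{q-j2^{k+2}\mathbf 1}$ on $Q$.* The vector $\delta$ above is the same for all $p\in Q$, and $d:=p-q$ satisfies $|d_i-2^k\delta_i|<2^k$. The equality $I(d+\tau\mathbf 1)=1$ means $-\max_id_i\le\tau<-\min_id_i$, which forces
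$$-2^k(\max_i\delta_i+1)<\tau<-2^k(\min_i\delta_i-1).$$
This interval does not depend on $p\in Q$ and has length at most $3\cdot2^k$. It contains at most one multiple of $2^{k+2}$, so at most one term of $I_k$ is not identically zero on $Q$. This proves (b).

By (b), $R_0\ge0$. Since $0$-cubes are single points, $R_0$ is represented by a nonnegative $0$-pattern.

For $k=K$ and $p\in\Omega$, we have $z_K(p)=0$ and $z_K(q)\in\{0,1\}^3$, so $\nu_K=1$. The terms of $I_K$ with $j\ne0$ vanish because $|p_i-q_i|\le N$. Hence $R_K=S_q$.

Finally, let $k<K$. The difference $R_{k+1}-R_k$ is invariant under translation by $2^{k+3}\mathbf 1$. It remains to show that it is a sum of nonnegative functions of two coordinates on each $k$-cube $Q$. Both $\nu_k$ and $\nu_{k+1}$ are constant on $Q$, and by (a) there are three cases.

- If $\nu_k=\nu_{k+1}=0$, then the difference is zero.
- If $\nu_k=\nu_{k+1}=1$, then the difference is
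$$I_k(p)-I_{k+1}(p)=\sum_{j\text{ odd}}I(p-q+j2^{k+2}\mathbf 1),$$
and (5) applies to each term.
- If $\nu_k=0$ and $\nu_{k+1}=1$, then the difference is $R_{k+1}$. By (b) at level $k+1$, it equals $S_{q'}$ on $Q$ for some $q'=q-j2^{k+3}\mathbf 1$. For $p\in Q$, we have
$$\operatorname{sp}(z_k(p)-z_k(q'))=\operatorname{sp}(z_k(p)-z_k(q))\ge2.$$
So the position of $Q$ differs from $z_k(q')$ in some coordinate $i$. Then $[p_i<q'_i]$ is constant on $Q$, and on $Q$ the nonnegative function $S_{q'}$ depends only on the other two coordinates. $\square$

*Proof of Theorem 4.* Every $k$-cube shares its tables with one whose position has a coordinate smaller than 8. There are at most $24(N/2^k)^2$ such cubes, so a $k$-pattern has at most $72N^2$ entries. For each $k$, at most $48(N/2^k)^2\cdot3\cdot4^k=144N^2$ points occur in (4), and each equation has nine terms. This gives the size bound.

For (i), let $h:=f_{k+1}-f_k-g_k$. This function is pairwise on every $k$-cube. In coordinates relative to the lowest corner of such a cube, it therefore satisfies
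$$h(r)=h(r_1,r_2,0)+h(r_1,0,r_3)+h(0,r_2,r_3)-h(r_1,0,0)-h(0,r_2,0)-h(0,0,r_3)+h(0,0,0).$$
By (4), $h$ vanishes on every $k$-cube whose position has a coordinate smaller than 16. For $k=K$ this covers $\Omega$. For $k<K$, the function $h$ is invariant under translation by $2^{k+4}\mathbf 1$, so again it vanishes on $\Omega$. Hence $s=f_0+\sum_{k=0}^Kg_k$, which is nonnegative by (3).

For (ii), the functions $s$ for which (3)-(4) is solvable form a convex cone. This cone contains every nonnegative function of two coordinates: take it as $g_K$ and set all other patterns to zero. It also contains $S_q$ for every $q\in\{0,\dots,N\}^3$: by Proposition 5, take $f_k=R_k$ for $k\le K$, $g_k=R_{k+1}-R_k$ for $k<K$, and $g_K=0$. Proposition 3 completes the proof. $\square$

The size in Theorem 4 has the best possible order, as a rectangle covering argument in the manner of Yannakakis [13] shows.

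**Proposition 6.** *Any linear system with properties (i) and (ii) of Theorem 4 has at least $N^2(\ln N-1)-1$ inequalities, whatever its number of equations and auxiliary variables.*

*Proof.* Let the system have $\rho$ inequalities. By (i) and Farkas' lemma, on its solution set each $s(p)$ is a nonnegative combination of the slacks of these inequalities and the constant 1. By (ii) and Example 1, for each $q\in\{0,\dots,N\}^3$ there is a solution with $s=S_q$. So the matrix $(S_q(p))_{p,q}$ is a sum of $\rho+1$ nonnegative matrices of rank at most one. Its support is then a union of $\rho+1$ rectangles $X\times Y$.

For $0\le a<a'\le N$ and $0\le v,w<N$, give weight $1/(a'-a)$ to the pair $p=(a,v,w)$, $q=(a',v+1,w+1)$. These pairs lie in the support, and their total weight is
$$N^2\sum_{\delta=1}^N\frac{N+1-\delta}{\delta}\ge N^3(\ln N-1).$$
It suffices to show that a rectangle $X\times Y$ in the support has weight at most $N$.

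Let $X_{vw}:=\{a:(a,v,w)\in X\}$ and $Y_{vw}:=\{a':(a',v+1,w+1)\in Y\}$. Consider only the pairs $(v,w)$ for which both sets are nonempty. For these, $\max X_{vw}<\min Y_{vw}$, so at most $\delta$ elements of $X_{vw}\times Y_{vw}$ have $a'-a=\delta$. The weight contributed by $(v,w)$ is therefore at most the length of the interval $[\min X_{vw},\max Y_{vw}]$.

Two distinct pairs can be named $(v,w)$ and $(v',w')$ so that $v'\ge v+1$ or $w'\ge w+1$. The definition of $S_q$ then forces $\min X_{v'w'}\ge\max Y_{vw}$. So the intervals have disjoint interiors, and they all lie in $[0,N]$. $\square$

## 4 The case $u\ge 2m-1$

From now on, matrices other than $x$ and the objective $c=[c_i^t]\in\mathbb R^{m\times n}$ are indexed by $\{0,\dots,m\}$, so $N=m+1$. A pair $(a,b)$ stands for the block of rows $a+1,\dots,b$. We call it *admissible* if $b-a\in\{0,1\}$ when $L=L^u_{m,n}$, and if $b\ge a$ when $L=\bar L^u_{m,n}$.

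Consider the following system in the variables $C_t(l)$, the matrices $\Gamma_t,W_t,F_t,E_t$, and the variables $Z_t(a,b)$ with $a\le b$. Here $1\le t\le n$, there is one additional matrix $\Gamma_{n+1}$, and each copy of $\Sigma$ has its own auxiliary variables.

- For $1\le i\le m$:
$$C_t(0)=0,\qquad C_t(i)-C_t(i-1)=c_i^t.\tag{6}$$
- For admissible $(a,b)$:
$$\Gamma_{n+1}(a,b)\le0.\tag{7}$$
- For $0\le a,b\le m$:
$$W_t(a,b)=\Gamma_{t+1}(a,b)-C_t(a).\tag{8}$$
- Product constraints:
$$\Sigma(W_t,F_t,E_t),\qquad\Sigma(F_t,W_t,E_t).\tag{9}$$
- For $0\le l\le m$:
$$Z_t(l,l)\le-C_t(l),\qquad F_t(l,l)\le-mC_t(l).\tag{10}$$
- For $0\le a<b\le m$:
$$Z_t(a,b)\le Z_t(a+1,b),\qquad Z_t(a,b)\le Z_t(a,b-1).\tag{11}$$
- For $0\le a\le b\le m$:
$$F_t(a,b)+Z_t(a,b)\le E_t(a,b),\tag{12}$$
$$\Gamma_t(a,b)\le C_t(a)+uC_t(b)+F_t(a,b)+(u+1-m)Z_t(a,b).\tag{13}$$

Collect all variables in a vector $\pi$, and let $e_0$ be the unit vector of the variable $\Gamma_1(0,m)$. Splitting each equation into two inequalities, write the system as $A\pi\le Bc$, where $A$ and $B$ do not depend on $c$.

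**Theorem 7.** *Let $u\ge2m-1$, and let $A\pi\le Bc$ be the system (6)-(13). Then*
$$x=B^\top y,\qquad A^\top y=e_0,\qquad y\ge0\tag{14}$$
*is an extended formulation for $\operatorname{conv}(L)$ with $\mathcal O(m^2n\log m)$ variables, constraints and nonzero coefficients.*

**Remark 8.** *The bound $u$ enters only through two coefficients of each inequality (13).*

To prove the theorem, we express the optimization of $c\cdot x$ over $L$ through min-plus powers. Propositions 9 and 10 hold for every $u\ge1$.

Fix $c$ and let $C_t(l):=\sum_{i\le l}c_i^t$, as in (6). For $a\le b$ and $t\le n$, let $\gamma_t(a,b)$ be the least cost of filling rows $a+1,\dots,b$ and columns $t,\dots,n$ with entries in $\{0,\dots,u\}$ so that these partial rows are sorted. Sorting is strict or weak according to $L$. We set $\gamma_t(a,a):=0$, and $\gamma_t(a,b):=+\infty$ if $a>b$ or no such filling exists. Let $\gamma_{n+1}$ be $0$ on admissible pairs and $+\infty$ elsewhere. Then $\gamma_1(0,m)=\min\{c\cdot x:x\in L\}$.

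Put $\omega_t(a,b):=\gamma_{t+1}(a,b)-C_t(a)$. We regard $\omega_t^{\otimes k}(a,b)$ as the least weight of a walk $a=l_0,l_1,\dots,l_k=b$ with step weights $\omega_t(l_v,l_{v+1})$. Every walk of finite weight is nondecreasing. A step $(l,l)$ is a *loop*, and it has weight $-C_t(l)$.

**Proposition 9.** *For $1\le t\le n$ and all $a,b$,*
$$\gamma_t(a,b)=C_t(a)+uC_t(b)+\omega_t^{\otimes(u+1)}(a,b).\tag{15}$$

*Proof.* For $a>b$, both sides are infinite. For $a\le b$, a nondecreasing column $t$ corresponds to indices $a=l_0\le\dots\le l_{u+1}=b$, where rows $l_v+1,\dots,l_{v+1}$ receive the value $v$. The filling is sorted exactly when each of these groups is sorted on the remaining columns. For $t=n$, this means that each pair $(l_v,l_{v+1})$ is admissible. The cost of column $t$ is
$$\sum_{v=0}^uv\big(C_t(l_{v+1})-C_t(l_v)\big)=C_t(a)+uC_t(b)-\sum_{v=0}^uC_t(l_v).$$
Adding $\sum_v\gamma_{t+1}(l_v,l_{v+1})$ and minimizing gives (15). $\square$

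To apply Theorem 4, we replace the infinite entries by finite ones.

**Proposition 10.** *There are real Monge matrices $\hat\gamma_1,\dots,\hat\gamma_{n+1}$ that satisfy (15) with $\hat\omega_t(a,b):=\hat\gamma_{t+1}(a,b)-C_t(a)$ in place of $\omega_t$, and have the following properties. All powers of $\hat\omega_t$ are Monge. Every finite entry of $\gamma_t$, and of $\omega_t^{\otimes k}$ for $1\le k\le u+1$, equals the corresponding entry of $\hat\gamma_t$ or $\hat\omega_t^{\otimes k}$.*

*Proof.* Let $J:=[0,1]$ for the strict order and $J:=[0,\infty)$ for the weak order. For $M>0$, let $\hat\gamma_{n+1}(a,b):=M\cdot\operatorname{dist}(b-a,J)$. This matrix is Monge, being a convex function of $b-a$. It vanishes on admissible pairs and is at least $M$ elsewhere. Define $\hat\gamma_n,\dots,\hat\gamma_1$ by (15). By Lemma 2, these matrices and all powers of each $\hat\omega_t$ are Monge.

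Unrolling (15) expresses each entry in question as a minimum of finitely many terms. Each term is a linear function of $c$ plus a sum of entries of $\gamma_{n+1}$. Replacing $\gamma_{n+1}$ by $\hat\gamma_{n+1}$ leaves the finite terms unchanged, and turns the others into terms that tend to $+\infty$ with $M$. Hence any sufficiently large $M$ works. $\square$

Next we show that the powers of $\omega_t$ are affine in the exponent from $m$ on. For $a\le b$, let $\zeta_t(a,b):=\min\{-C_t(l):a\le l\le b\}$.

**Proposition 11.** *For $a\le b$ and $k\ge m$, the entry $\omega_t^{\otimes k}(a,b)$ is finite and*
$$\omega_t^{\otimes(k+1)}(a,b)=\omega_t^{\otimes k}(a,b)+\zeta_t(a,b).$$

*Proof.* Steps $(l-1,l)$ and loops have finite weight, and $b-a\le k$. This gives finiteness.

A walk of finite weight from $a$ to $b$ with $k+1>b-a$ steps contains a loop. That loop has weight at least $\zeta_t(a,b)$, and deleting it proves the inequality "$\ge$".

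Conversely, let $l$ attain $\zeta_t(a,b)$. An optimal walk with $k$ steps has a step $(i,j)$ with $i\le l\le j$. Cutting a sorted block gives two sorted blocks, so $\gamma_{t+1}(i,l)+\gamma_{t+1}(l,j)\le\gamma_{t+1}(i,j)$. Equivalently,
$$\omega_t(i,l)+\omega_t(l,j)\le\omega_t(i,j)-C_t(l).$$
Subdividing this step at $l$ proves "$\le$". $\square$

*Proof of Theorem 7.* The system (6)-(13) consists of $2n$ copies of $\Sigma$ and $\mathcal O(m^2n)$ further variables and constraints, each constraint having a bounded number of terms. The size bound follows from Theorem 4. We claim that, for every $c$,
$$\max\{e_0^\top\pi:A\pi\le Bc\}=\gamma_1(0,m).\tag{16}$$

For the inequality "$\ge$", take
$$\Gamma_t=\hat\gamma_t,\qquad W_t=\hat\omega_t,\qquad F_t=\hat\omega_t^{\otimes m},\qquad E_t=\hat\omega_t^{\otimes(m+1)},\qquad Z_t=\zeta_t .$$
Constraints (6)-(8) and (11) hold by definition. Since $W_t$ and $F_t$ are Monge and $E_t=W_t\otimes F_t=F_t\otimes W_t$, Theorem 4(ii) provides auxiliary variables satisfying (9). For $a\le b$, Propositions 9-11 show that the entries of $F_t$, $E_t$ and $\Gamma_t$ equal those of $\omega_t^{\otimes m}$, $\omega_t^{\otimes(m+1)}$ and $\gamma_t$. In particular, $F_t(l,l)=-mC_t(l)$, so (10) holds. By Propositions 9 and 11, constraints (12) and (13) hold with equality. The value of this solution is $\gamma_1(0,m)$.

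For "$\le$", take any feasible $\pi$. We show that $\Gamma_t\le\gamma_t$ by downward induction on $t$. The case $t=n+1$ is (7). Suppose that $\Gamma_{t+1}\le\gamma_{t+1}$, so that $W_t\le\omega_t$. There is nothing to prove for $a>b$, so fix $a\le b$.

Take an optimal walk for $\omega_t^{\otimes(u+1)}(a,b)$, and let $l^*$ maximize $C_t$ among the indices it visits. Moving all its loops to $l^*$ does not increase its weight. (This is the counterpart of the single-jump property in [2, Proposition 2].) Its other steps form an increasing path from $a$ to $b$ through $l^*$, with $j\le m$ steps and total weight $\Lambda$, say. Thus
$$\omega_t^{\otimes(u+1)}(a,b)=\Lambda-(u+1-j)C_t(l^*).$$

Whenever $a\le a'\le l\le b'\le b$, constraints (11) give $Z_t(a,b)\le Z_t(a',b')$. Together with (12), (9) and Theorem 4(i), this yields
$$F_t(a',b')+Z_t(a,b)\le E_t(a',b')\le\min\big\{\omega_t(a',l)+F_t(l,b'),\ F_t(a',l)+\omega_t(l,b')\big\}.$$
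We use the first term of the minimum to remove, from left to right, the steps of the path before $l^*$. We then use the second term to remove, from right to left, the steps after $l^*$. Summing these $j$ inequalities and applying (10), we obtain
$$F_t(a,b)+jZ_t(a,b)\le\Lambda+F_t(l^*,l^*)\le\Lambda-mC_t(l^*).$$
By (10) and (11), we also have $Z_t(a,b)\le-C_t(l^*)$. Since $u\ge2m-1$, the number $u+1-m-j$ is nonnegative. Adding this multiple of the last inequality gives
$$F_t(a,b)+(u+1-m)Z_t(a,b)\le\Lambda-(u+1-j)C_t(l^*)=\omega_t^{\otimes(u+1)}(a,b).$$
Now (13) and (15) yield $\Gamma_t(a,b)\le\gamma_t(a,b)$. This proves (16).

By (16) and linear programming duality, for every $c$,
$$\min\{c\cdot B^\top y:A^\top y=e_0,\ y\ge0\}=\min\{c\cdot x:x\in L\}.$$
Hence the projection of (14) onto $x$ and $\operatorname{conv}(L)$ are closed convex sets with the same support function, and they coincide. $\square$

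## 5 The case $1\le u<2m-1$

In this range we reach the exponent $u+1$ in (15) by repeated squaring. From the binary expansion of $u+1$ we obtain integers $1=k_0<k_1<\dots<k_r=u+1$, with $r\le2\log_2(u+1)$, such that
$$k_i=k_{i-1}+k_{\iota(i)}\qquad\text{for some }\iota(i)\in\{0,i-1\}.$$
We keep (6)-(8), write $W_{t,0}:=W_t$, and introduce matrices of variables $W_{t,1},\dots,W_{t,r}$. In place of (9)-(13), we impose the following for $1\le t\le n$.

- For $1\le i\le r$:
$$\Sigma\big(W_{t,i-1},\,W_{t,\iota(i)},\,W_{t,i}\big).\tag{17}$$
- For $0\le a,b\le m$:
$$\Gamma_t(a,b)\le C_t(a)+uC_t(b)+W_{t,r}(a,b).\tag{18}$$

**Theorem 12.** *Let $u\ge1$, and let $A\pi\le Bc$ be the system formed by (6)-(8), (17) and (18). Then (14) is an extended formulation for $\operatorname{conv}(L)$ with $\mathcal O(m^2n\log m\log(u+1))$ variables, constraints and nonzero coefficients. In particular, the full orbitope $\operatorname{conv}(\bar L^1_{m,n})$ and the polytope $\operatorname{conv}(L^1_{m,n})$ have extended formulations of size $\mathcal O(m^2n\log m)$.*

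*Proof.* There are $rn$ copies of $\Sigma$, which gives the size bound. As in the proof of Theorem 7, it suffices to establish (16).

Take $\Gamma_t=\hat\gamma_t$ and $W_{t,i}=\hat\omega_t^{\otimes k_i}$, as given by Proposition 10. These matrices are Monge and satisfy $W_{t,i}=W_{t,i-1}\otimes W_{t,\iota(i)}$, so (17) is solvable by Theorem 4(ii). Constraints (6)-(8) hold by definition, and (18) holds with equality. Since $L$ is nonempty, $\gamma_1(0,m)$ is finite, and therefore it equals the value $\hat\gamma_1(0,m)$ of this solution.

Conversely, let $\pi$ be feasible. By (7), $\Gamma_{n+1}\le\gamma_{n+1}$. If $\Gamma_{t+1}\le\gamma_{t+1}$, then $W_{t,0}\le\omega_t$. Theorem 4(i) and the monotonicity of $\otimes$ give $W_{t,i}\le\omega_t^{\otimes k_i}$ for $i=1,\dots,r$ in turn. Then (18) and (15) imply $\Gamma_t\le\gamma_t$. By induction, $\Gamma_1(0,m)\le\gamma_1(0,m)$. $\square$

**Remark 13.** *Using Theorem 12 for $u<2m-1$ and Theorem 7 otherwise, we obtain an extended formulation for $\operatorname{conv}(L)$ of size $\mathcal O(m^2n\log^2m)$, uniformly in $u$.*

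## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica **2** (1987), 195–208.

[2] G. Angulo, *Matrices with lexicographically-ordered rows*, version of September 6, 2018.

[3] Y. Faenza and V. Kaibel, *Extended formulations for packing and partitioning orbitopes*, Math. Oper. Res. **34** (2009), no. 3, 686–697.

[4] V. Kaibel and A. Loos, *Branched polyhedral systems*, Integer Programming and Combinatorial Optimization, Springer, 2010, pp. 177–190.

[5] V. Kaibel and M.E. Pfetsch, *Packing and partitioning orbitopes*, Math. Program. **114** (2008), no. 1, 1–36.

[6] D.E. Knuth, *Optimum binary search trees*, Acta Inform. **1** (1971), 14–25.

[7] M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc. **375** (2022); arXiv:2006.08836.

[8] A. Loos, *Describing Orbitopes by Linear Inequalities and Projection Based Tools*, Ph.D. thesis, 2011.

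[9] R.K. Martin, R.L. Rardin, and B.A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. **38** (1990), no. 1, 127–138.

[10] R. Rudolf and G.J. Woeginger, *The cone of Monge matrices: extremal rays and applications*, Math. Methods Oper. Res. **42** (1995), 161–168.

[11] Y. Shitov, *Sublinear extensions of polygons*, arXiv:1412.0728v1, 2014.

[12] A. Tiskin, *Fast distance multiplication of unit-Monge matrices*, Algorithmica **71** (2015), 859–888.

[13] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), no. 3, 441–466.

[14] F.F. Yao, *Efficient dynamic programming using quadrangle inequalities*, Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 429–435.
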